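# *FillCert*: An Inpainting Approach to Optimal Unwavering and Detection Certification against Patch Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender against adversarial patches can certify that every patched version of a sample silently receives the right label (unwavering certification), or only that none silently receives a wrong label (detection certification). Existing defenders have sound certificates, but no guarantee of certifying as many samples as the data allow. This paper determines when that optimum can be computed from a generative model of the data.

Charge $1$ for a silent error and $c$ for a warning. For $c\le 1/2$, we construct a certified defender, *FillCert*, whose risk under attack is within $\varepsilon$ of the best possible. This holds for every distribution and every number $K$ of classes. The defender makes $(M/\varepsilon)^{O(1/\varepsilon^2)}$ calls to an inpainter, where $M$ is the number of double masks.

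For $c>1/2$, which includes certified recovery, *FillCert* is within a factor $2\min\{c,1-1/K\}$ of the optimum. For $K\ge3$, any smaller factor requires exponentially many calls in the number of bits per pixel, even against a single patch. Thus the multiclass optimum is efficiently approachable exactly when a warning costs at most half an error.

## 1 Introduction

An adversarial patch [2] overwrites a small region of an image. Certified recovery [3, 4] guarantees the right label in its presence, while certified detection [5, 6] permits a warning instead. CrossCert [1] joined the two. It introduced unwavering certification and measured one defender by both its unwavering and its detectable accuracy.

This raises a question that soundness proofs do not answer. *How high can the two accuracies be together, and can an efficient certified defender get there?*

We charge the defender $1$ for a silent error and $c$ for a warning, as in Chow's reject model [7], and let the attacker maximize the charge. The expected charge is
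$$R_c=c\,(1-acc_u)+(1-c)\,(1-acc_d),$$
where $acc_u$ and $acc_d$ are the unwavering and detectable accuracies. The case $c=1$ is recovery, and $c=1/2$ weighs the two accuracies equally. Let $\mathrm{OPT}_c$ be the least risk of any defender, certified or not, with unlimited computation.

Our defender accesses the data only through an *inpainter*, which completes a masked image to a random labeled sample. We prove that the best efficiently attainable guarantee is $\rho\cdot\mathrm{OPT}_c+\varepsilon$, where
$$\rho=\rho(c,K)=\max\bigl\{1,\ 2\min\{c,\,1-1/K\}\bigr\}.$$
With 1000 classes, for example, no efficient algorithm can guarantee less than 1.998 times the optimal recovery error. Yet an efficient defender can make the average of its two certified accuracies at least the optimal recovery accuracy, minus $\varepsilon$.

The closest earlier results are those of Feige, Mansour, and Schapire [8, 9], who compute near-optimal robust predictors by local algorithms on a graph of conflicting samples. Their cost grows with the degree of this graph, which for patches is exponential in the patch size. Their multiclass predictors are also randomized, with coins hidden from the attacker. Our cost does not depend on the degree, and our certificates hold against an attacker who knows every coin.

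This paper makes three contributions.

1. It gives an exact formula for $\mathrm{OPT}_c$ when $c\le1/2$, and shows that masking certificates attain the optimum (Thm. 1).
2. It constructs *FillCert*, which achieves $\rho\cdot\mathrm{OPT}_c+\varepsilon$ with polynomially many calls for each fixed $\varepsilon$ (Thm. 2).
3. It proves that $\rho$ is optimal for all $c$ and $K$ (Thm. 3), and that the exponent must grow with $1/\varepsilon$ (Thm. 4).

§2 fixes the model. §3 develops *FillCert*, and §4 evaluates it against lower bounds. §5 discusses related work, and §6 concludes.

## 2 Preliminaries

### 2.1 Samples and Patch Attacker

An image assigns a symbol from a finite alphabet to each of finitely many pixels. A pixel may stand for a whole block, such as a transformer token. A **sample** is a pair $(x,y)$ of an image and a label in $\mathcal Y$, where $|\mathcal Y|=K\ge2$. Samples follow an arbitrary distribution $\mu$.

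Let $\mathbb P$ be any nonempty family of pixel sets, called **patch regions**. The set $\mathbb A(x)$ of **patched versions** of $x$ contains all images that agree with $x$ outside some $P\in\mathbb P$.

A **mask** is an inclusion-maximal set of the form $P\cup Q$ with $P,Q\in\mathbb P$. Let $\mathbb M$ be the set of masks and $M=|\mathbb M|\le|\mathbb P|^2$. For one square patch of a given size, $M$ is at most the square of the number of pixels. The **mutant** $x_m$ replaces the pixels of $x$ in the mask $m$ by a special blank symbol.

### 2.2 Unwavering and Detection Guarantees

A defender $D$ is a function from images to $\mathcal Y\cup\{\bot\}$, where $\bot$ is a warning.

**Definition 1 (Unwavering and Detectable Samples).** A sample $(x,y)$ is *unwavering* for $D$ if $D(x')=y$ for all $x'\in\mathbb A(x)$. It is *detectable* if $D(x')\in\{y,\bot\}$ for all $x'\in\mathbb A(x)$.

Let $acc_u$ and $acc_d$ be the $\mu$-probabilities of these events. For $c\in[0,1]$, define $R_c(D)$ as in §1 and $\mathrm{OPT}_c=\min_D R_c(D)$. A sample costs $0$ if it is unwavering, $c$ if it is only detectable, and $1$ otherwise.

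In [1], a defender also returns a label when it warns, and that label must be right on the benign sample. When the image determines its label, returning this label with each warning makes the two conventions coincide.

### 2.3 Inpainters

**Definition 2 (Inpainter).** An inpainter for $\mu$ receives a partially blanked image $w$ and a seed index. It returns a sample from $\mu(\cdot\mid w)$, the law of $\mu$ given the visible pixels of $w$, or reports that $w$ has probability zero. Calls with different indices are independent, and repeating a call repeats its answer.

An algorithm draws its coins and the inpainter's seeds once. It then acts as a deterministic defender known to the attacker. It is a *$q$-call algorithm* if it answers each input with at most $q$ calls, preprocessing included. Expected risks are taken over the initial draw.

### 2.4 Critical Limitation

The usual recipe trains a base model to label mutants accurately and then applies double masking [4]. This can fail even with a perfect base model. Ahmadi et al. [11] give a related example.

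Take $2n$ binary pixels and one-pixel patches. The all-zero image has label $0$ and mass $2/(n+2)$. For $i=1,\dots,n$, the image with ones exactly at pixels $2i-1$ and $2i$ has label $1$ and mass $1/(n+2)$.

The most likely label of every mutant of the zero image is $0$, so double masking makes that image unwavering. Each other sample shares a patched version with it, and so is not detectable. The risk is $n/(n+2)$, whereas always answering $1$ has risk $2/(n+2)$. The best answer for a mutant therefore depends on more than its posterior.

## 3 *FillCert*

### 3.1 Overview

*FillCert* lets some samples *claim* their label on all their mutants. It then cross-checks the claims, answering only when exactly one label is claimed. For $c\le1/2$, choosing the best claimants turns out to be a *bipartite* vertex cover problem, whatever the number of classes.

This graph is too large to explore. *FillCert* replaces it by a bounded-degree tree of repeated inpaintings and covers that tree locally. We then show that this cover also resolves almost all conflicts that were never sampled.

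### 3.2 Design of the Base Framework

Two images $x,z$ have a common patched version if and only if $x_m=z_m$ for some mask $m$. Indeed, a common patched version forces agreement outside some $P\cup Q$. Conversely, given such agreement, the image equal to $z$ on $P$ and to $x$ elsewhere is a common patched version.

Two samples **conflict** if they share a mutant and have different labels. For a set $U$ of samples, let $N(U)$ contain the samples that conflict with a member of $U$.

A **base model** $h$ maps mutants to $\mathcal Y\cup\{\bot\}$. We use the second masking round of CrossCert's revision of PatchCleanser [1, Alg. 2], allowing $h$ to abstain.

- $D_h(x')=a\in\mathcal Y$ if some $P\in\mathbb P$ satisfies $h(x'_m)=a$ for all masks $m\supseteq P$. Otherwise $D_h(x')=\bot$.
- The *unwavering certificate* of $(x,y)$ is that $h(x_m)=y$ for all $m$.
- The *detection certificate* of $(x,y)$ is that $h(x_m)\in\{y,\bot\}$ for all $m$.

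The **certified risk** $\widehat R_c(h)$ is defined like $R_c$, but credits only samples holding these certificates.

**Lemma 1 (Soundness).** *$D_h$ is well defined and both certificates are sound. Hence $\mathrm{OPT}_c\le R_c(D_h)\le\widehat R_c(h)$.*

*Proof.* Any two patch regions lie in a common mask, so they cannot witness different labels.

Let $x'$ differ from $x$ only in $P$. Then $x'_m=x_m$ for all $m\supseteq P$. Under the unwavering certificate, $P$ witnesses $y$. Under the detection certificate, suppose $Q$ witnesses a label $a$. A mask $m\supseteq P\cup Q$ gives $a=h(x_m)$, so $a=y$. ∎

Given a list $L(w)\subseteq\mathcal Y$ of claimed labels for each mutant $w$, the **cross-checked model** is $h_L(w)=a$ if $L(w)=\{a\}$, and $h_L(w)=\bot$ otherwise. At a mutant $w$ of a sample $(x,y)$, we call the sample

- **missed** if $y\notin L(w)$ and $|L(w)|\le1$;
- **contested** if $L(w)$ contains a label other than $y$.

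The next lemma is the source of the threshold $1/2$. Competing claims cause a warning, and the charge $1-c$ for being contested already pays for it.

**Lemma 2 (Cost of Cross-Checking).** *For $c\le1/2$,*
$$\widehat R_c(h_L)\le c\Pr[\text{missed at some mutant}]+(1-c)\Pr[\text{contested at some mutant}].$$

*Proof.* Fix a sample. If $h_L$ gives a wrong label to one of its mutants, the sample is both missed and contested, so it is charged $1$. Otherwise its certified cost is $0$ or $c$. In the latter case, one of its lists is empty or has at least two labels. It is then charged at least $c$ or at least $1-c\ge c$, respectively. ∎

**Theorem 1 (The Optimal Risk).**

*(a) For every defender $D$, some base model certifies all unwavering samples of $D$ as unwavering and all its detectable samples as detectable.*

*(b) For $c\le1/2$,*
$$\mathrm{OPT}_c=\min_U\ \bigl\{c\,(1-\mu(U))+(1-c)\,\mu(N(U))\bigr\}.\tag{1}$$
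*This also equals the largest total mass of a measure on ordered conflicting pairs whose marginals are at most $c\mu$ and $(1-c)\mu$.*

*Proof.* For a set $U$, let $L_U(w)$ list the labels of the members of $U$ that have $w$ as a mutant.

(a) Let $U$ be the set of unwavering samples of $D$. A sample in $N(U)$ has a patched version that silently receives a wrong label, so it is not detectable. In particular, $U\cap N(U)=\emptyset$. For a sample $(x,y)\notin N(U)$, every list $L_U(x_m)$ is contained in $\{y\}$. If the sample is in $U$, every such list equals $\{y\}$. So $h_{L_U}$ has the stated property.

(b) The argument for (a) shows that $R_c(D)$ is at least the minimum in (1). Conversely, take any $U$. Under $L_U$, only samples outside $U$ are missed, and only samples in $N(U)$ are contested. Lemmas 1 and 2 give (1).

Finally, take a left and a right copy of each sample, weighted by $c\mu$ and $(1-c)\mu$. Join a left copy to a right copy when their samples conflict. The right side of (1) is the minimum weight of a vertex cover of this bipartite graph. The last claim follows by max-flow min-cut. ∎

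The set $U$ in (1) may contain conflicting samples. For recovery it may not, and the problem becomes maximum weight independent set [10].

### 3.3 *FillCert* Framework Design

#### 3.3.1 Formulation of *FillCert*

Assume for now that $c\le1/2$. Fix $\varepsilon\in(0,1/2]$ and set
$$\ell=\lceil6/\varepsilon\rceil,\qquad s=\lceil6M/\varepsilon\rceil,\qquad r=\lceil(12Ms/\varepsilon)^2\rceil,\qquad\Delta=Mr.$$

**Definition 3 (Inpainting Tree).** Take the infinite $\Delta$-regular tree with root $o$, in which each vertex has one edge of each color $(m,j)\in\mathbb M\times[r]$.

- The root carries a given sample. If a vertex carries $(x,y)$, its child along an edge of color $(m,j)$ carries a fresh draw from $\mu(\cdot\mid x_m)$.
- Independently, each vertex is *left* with probability $c$ and *right* otherwise.
- Each vertex holds $\ell^2$ independent uniform ranks in $[0,1]$ for each color.

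A **conflict edge** is a tree edge joining a left and a right vertex with different labels. It uses the ranks that its left endpoint holds for its color.

Lemma 3 below gives a local rule that selects a vertex cover $C$ of the conflict edges. The rule uses one random pair $(t,\theta)$, which all trees share. A left vertex outside $C$ is a **claimant**.

> **Algorithm 1: The base model of *FillCert* on a mutant $w$.**
>
> 1. Draw $s$ independent samples from $\mu(\cdot\mid w)$. If $w$ has probability zero, return $\bot$.
> 2. From each sample, grow an independent inpainting tree just far enough to decide whether its root is a claimant.
> 3. Let $L(w)$ be the set of labels of the claimant roots. Return $h_L(w)$.

*FillCert* is the defender $D_h$ for this base model $h$.

#### 3.3.2 Analysis of the Local Cover

The next lemma combines the auction algorithm of [15] with the local greedy algorithm of [14]. Bounds of this type are known [14]. We give a proof because we need a rule that always yields a cover and ignores vertex names.

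We use one cited fact. Rank the vertices of a graph in uniformly random order. The greedy independent set has a recursive membership test: examine the lower-ranked neighbors in increasing order, and reject as soon as one is a member. Yoshida, Yamamoto, and Ito [14, Thm. 2.1] prove that, with $n'$ vertices and $m'$ edges, the expected number of calls from a uniformly random vertex is at most $1+m'/n'$.

**Lemma 3 (Local Cover).** *There is a randomized rule that selects a vertex cover $C$ in every bipartite multigraph with marked sides and degrees at most $\Delta$, such that:*

1. *It uses only the graph structure, $\ell^2$ independent uniform ranks per edge, and a shared pair $(t,\theta)$.*
2. *Membership of a vertex is decided by exploring $(\ell\Delta)^{O(\ell^2)}$ vertices around it.*
3. *On a graph with $N$ vertices and minimum cover size $\tau$, we have $\mathbb E|C|\le\tau+2N/\ell$.*

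*Proof.* Maintain a matching, initially empty, and a price $p(z)\in\{0,\dots,\ell\}$ for each right vertex, initially $0$. For a left vertex $u$, let $\pi(u)$ be the least price of a neighbor, or $\ell$ if it has none. Call $u$ *active* if it is unmatched and $\pi(u)<\ell$. Its *demand edges* then go to its neighbors of price $\pi(u)$.

In each round, form the greedy maximal matching of the demand edges, using fresh ranks. This is the greedy independent set of their line graph. Keep a greedy edge if its membership test ends within $B=\ell\Delta^3$ calls, and discard it otherwise. For each kept edge $uz$, release the former partner of $z$, match $z$ to $u$, and raise $p(z)$ by one.

Choose $t\in\{0,\dots,\ell^2-1\}$ and $\theta\in\{1,\dots,\ell\}$ uniformly and independently. After $t$ rounds, output
$$C=\{u\text{ left}:\pi(u)<\theta\}\cup\{z\text{ right}:p(z)\ge\theta\}.$$
This is a cover by the definition of $\pi$, and item 1 holds. The state of a vertex after a round is computable from $O(B\Delta^3)$ states of the previous round. This gives item 2.

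For item 3, note that prices never fall. Hence each matched pair $uz$ satisfies $p(z)\le\pi(u)+1$. Also, unmatched right vertices have price $0$. Averaged over $\theta$, a matched pair contributes at most $1+1/\ell$ to $|C|$, an active vertex at most $1$, and any other vertex nothing. There are at most $\tau\le N/2$ matched pairs. So
$$\mathbb E|C|\le\tau+\frac N{2\ell}+\mathbb E[\text{number of active vertices after }t\text{ rounds}].\tag{2}$$

In one round, the line graph has $n'\le N\Delta/2$ vertices and at most $n'(\Delta-1)$ edges. By the cited fact and Markov's inequality, at most $N\Delta^2/(2B)$ edges are discarded in expectation. Call an active vertex *spoiled* if it is adjacent to the right endpoint of a discarded edge. At most $N\Delta^3/(2B)=N/(2\ell)$ vertices are spoiled per round in expectation.

An unspoiled active vertex $u$ either lies in a kept edge or is unmatched by the greedy matching. In the first case it raises a price. In the second, maximality puts all its cheapest neighbors in greedy edges. These edges are kept, so $\pi(u)$ rises. Thus each unspoiled active vertex adds its own unit to $\sum p+\sum\pi$, which never exceeds $\ell N$.

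Averaging over $\ell^2$ rounds, the last term of (2) is at most $N/\ell+N/(2\ell)$. ∎

An optimal solution of (1) also covers the sampled conflicts. The local cover is therefore not much heavier than the optimum.

**Lemma 4 (Density of the Cover).** *If the root sample is drawn from $\mu$, then $\Pr[o\in C]\le\mathrm{OPT}_c+2/\ell$.*

*Proof.* We approximate the tree by finite graphs. For large $n$, create $2\lfloor n\mu(\zeta)\rfloor$ vertices carrying each sample $\zeta$. For each color $(m,j)$, group the vertices by their mutant under $m$, and place an independent uniform perfect matching in each group. Assign sides and ranks as in Definition 3.

Explore a ball of fixed radius around a uniform vertex. Each new endpoint is uniform among all but $O(1)$ vertices of a group of size $\Theta(n)$. So the law of the ball converges in total variation to that of the corresponding ball in the tree. By Lemma 3(2), the expected fraction of covered vertices converges to $\Pr[o\in C]$.

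Let $U$ attain (1). The left vertices with samples outside $U$, together with the right vertices with samples in $N(U)$, cover all conflict edges. Their expected fraction converges to $\mathrm{OPT}_c$. Now apply Lemma 3(3). ∎

#### 3.3.3 Analysis of Unsampled Conflicts

The cover resolves conflicts between adjacent vertices, but Algorithm 1 uses independent trees. We bridge the two by showing that adjacent vertices behave almost independently when $r$ is large. The key inequality is a form of the correlation bound of Backhausz, Szegedy, and Virág [16]. We prove the version we need.

**Lemma 5 (Independent Trees Rarely Conflict).** *Fix $(t,\theta)$ and a mutant $w$ of positive probability. Take two independent trees with roots drawn from $\mu(\cdot\mid w)$. With probability at most $4/\sqrt r$, the first root is a claimant and the second is an uncovered right vertex with a different label.*

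*Proof.* Let $m$ be the mask of $w$, and consider one such tree. Let $T$ be the $r$-regular subtree reached from $o$ by the colors $(m,\cdot)$. Let $o_1,\dots,o_r$ be the neighbors of $o$ in $T$.

Delete the edges of $T$. For $u\in T$, let $\omega_u$ record all samples, sides, and ranks in the component of $u$. Every vertex of $T$ carries an independent draw from $\mu(\cdot\mid w)$, so the $\omega_u$ are independent and identically distributed.

Define $F_u\in\mathbb R^{\mathcal Y}$ as the unit vector of the label of $u$ if $u$ is a claimant, and $0$ otherwise. Define $G_u$ in the same way for uncovered right vertices. We claim that
$$\Bigl|\frac1r\sum_{j=1}^r\mathbb E\langle F_o,G_{o_j}\rangle-\langle\mathbb EF_o,\mathbb EG_o\rangle\Bigr|\le\frac2{\sqrt r}.\tag{3}$$

Write $\tilde F,\tilde G$ for the centered variables, whose $L^2$ norms are at most $1$. By the Hoeffding decomposition, a centered function of the $\omega_u$ is an orthogonal sum of components indexed by finite nonempty sets $S\subset T$. Define the *center* of $S$ as the midpoint of a longest path between members of $S$. It is unique, and it is a vertex or the midpoint of an edge.

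Let $\Pi_j$ project onto the sets whose center is at least as close to $o_j$ as to $o$. Define $\Pi_j'$ with $o$ and $o_j$ exchanged. Every $S$ belongs to at least one of these two projections, so
$$|\mathbb E\langle\tilde F_o,\tilde G_{o_j}\rangle|\le\|\Pi_j\tilde F_o\|+\|\Pi'_j\tilde G_{o_j}\|.$$

The color-preserving automorphism that exchanges $o$ and $o_j$ permutes the $\omega_u$. By Lemma 3(1), it exchanges $G_o$ and $G_{o_j}$. Hence $\mathbb EG_{o_j}=\mathbb EG_o$ and $\|\Pi'_j\tilde G_{o_j}\|=\|\Pi_j\tilde G_o\|$.

The projections $\Pi_1,\dots,\Pi_r$ are mutually orthogonal. By Cauchy–Schwarz, the sums $\sum_j\|\Pi_j\tilde F_o\|$ and $\sum_j\|\Pi_j\tilde G_o\|$ are each at most $\sqrt r$. This proves (3). The same proof applies to the scalars $\langle\mathbf 1,F_u\rangle$ and $\langle\mathbf 1,G_u\rangle$.

Now let
$$\Gamma(F,G)=\sum_{a\ne b}F_aG_b=\langle\mathbf 1,F\rangle\langle\mathbf 1,G\rangle-\langle F,G\rangle.$$
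Since $C$ is a cover, $\Gamma(F_o,G_{o_j})=0$ always. The two versions of (3) give $\Gamma(\mathbb EF_o,\mathbb EG_o)\le4/\sqrt r$. This quantity is the probability in the statement. ∎

#### 3.3.4 Theoretical Guarantee of *FillCert*

To finish, we grow a tree from the test sample, for the analysis only. This tree is exchangeable with those that Algorithm 1 grows at any one of the sample's mutants.

**Theorem 2 (Near-Optimal Certification).** *Let $c\in[0,1]$ and $\varepsilon\in(0,1/2]$. There is an $(M/\varepsilon)^{O(1/\varepsilon^2)}$-call algorithm that, for every $\mu$, evaluates a defender $D_h$ and both its certificates, with*
$$\mathbb E\,\widehat R_c(h)\le\rho(c,K)\cdot\mathrm{OPT}_c+\varepsilon.$$
*In particular, the factor is $1$ if $c\le1/2$ or $K=2$. The number of calls depends only on $M$ and $\varepsilon$.*

*Proof.* *Case 1: $c\le1/2$.* Use Algorithm 1. An input has $M$ mutants, so the number of calls is at most $Ms(\ell\Delta)^{O(\ell^2)}=(M/\varepsilon)^{O(1/\varepsilon^2)}$.

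Draw $(x,y)\sim\mu$. Grow from it a *test tree* with root $o$, sharing only $(t,\theta)$ with the algorithm. The side of $o$ is independent of the sample and of the lists. Lemma 2 therefore gives
$$\mathbb E\,\widehat R_c(h)\le\Pr[o\text{ is left and missed somewhere}]+\Pr[o\text{ is right and contested somewhere}].$$
Let $A_m$ be the event that $o$ is a claimant and is missed at $x_m$. Let $B_m$ be the event that $o$ is an uncovered right vertex and is contested at $x_m$. Then
$$\mathbb E\,\widehat R_c(h)\le\Pr[o\in C]+\sum_{m\in\mathbb M}\bigl(\Pr[A_m]+\Pr[B_m]\bigr).$$

Fix $m$, and condition on $(t,\theta)$ and $w=x_m$. The test tree and the $s$ trees used for $w$ are now independent and identically distributed.

Call one of these $s+1$ roots *special* if it is a claimant, no other claimant root has its label, and the claimant roots have at most two distinct labels in total. At most two roots are special. The event $A_m$ implies that $o$ is special, so $\Pr[A_m]\le2/(s+1)$.

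Lemma 5 and a union bound over the $s$ trees give $\Pr[B_m]\le4s/\sqrt r$. With Lemma 4,
$$\mathbb E\,\widehat R_c(h)\le\mathrm{OPT}_c+\frac2\ell+\frac{2M}{s+1}+\frac{4Ms}{\sqrt r}\le\mathrm{OPT}_c+\varepsilon.$$

*Case 2: $c>1/2$.* Run Case 1 with cost $1/2$ and accuracy $\varepsilon/2$. Since $\mathrm{OPT}_{1/2}\le\mathrm{OPT}_c$, the resulting $h$ satisfies $\mathbb E\,\widehat R_{1/2}(h)\le\mathrm{OPT}_c+\varepsilon/2$.

If $c\le1-1/K$, keep $h$ and use $\widehat R_c(h)\le2c\,\widehat R_{1/2}(h)$.

Otherwise, draw one uniform label and replace every output $\bot$ of $h$ by it. Unwavering certificates survive. A sample holding only a detection certificate gains an unwavering one with probability $1/K$. The expected certified risk is thus at most $2(1-1/K)\,\widehat R_{1/2}(h)$.

In both subcases the factor is $\rho\le2$, which proves the bound. ∎

#### 3.3.5 Soundness and Completeness

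By Lemma 1, the certificates are sound for every choice of coins, even with a faulty inpainter. The inpainter affects only how many samples are certified.

For $c\le1/2$, the certificates are also nearly complete, since $\mathrm{OPT}_c\le R_c(D_h)\le\widehat R_c(h)$. By Markov's inequality, all three quantities lie within $\varepsilon/\delta$ of each other with probability at least $1-\delta$.

The recursion does not amplify modeling error. Suppose the inpainter is exact for a distribution at total variation distance $\eta$ from $\mu$. Every risk changes by at most $\eta$ between the two distributions. So for $c\le1/2$, the expected certified risk on $\mu$ is at most $\mathrm{OPT}_c+\varepsilon+2\eta$.

## 4 Evaluation

### 4.1 Research Questions

We evaluate *FillCert* through lower bounds.

- **RQ1.** Can any efficient defender, certified or not, improve the factor $\rho$?
- **RQ2.** Can the exponent of $M$ be made independent of $\varepsilon$?

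### 4.2 Answering RQ1

The factor exceeds $1$ only when $K\ge3$ and $c>1/2$. In this range we hide a conflict-free half of the data in a random distribution. We then show that it cannot be told apart from a distribution with no good defender. Planting arguments of this kind are standard for sublinear vertex cover [17]. Here the instance must arise from a single patch, and the argument must cover arbitrary defenders and inpainting calls.

**Theorem 3 (Optimality of the Factor).** *Fix $K\ge3$, $c\in(1/2,1]$, and $\delta\in(0,1)$, and let $n$ be large. Consider images of $K$ pixels over an alphabet of size $2n$, with one-pixel patches. For every $n^{1/3}$-call algorithm, there are a distribution and an inpainter for it such that*
$$\mathrm{OPT}_c\le\tfrac12+\delta\qquad\text{and}\qquad\mathbb E\,R_c(D)\ge\min\{c,\,1-1/K\}-\delta.$$

*Proof.* Let $\kappa=\min\{c,1-1/K\}$, $\lambda=8K/\delta^2$, and $\beta=\lambda/n^2$. Asymptotics refer to $n\to\infty$.

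*Step 1: Two random distributions.* A **candidate** is a pair $z=(a,v)\in[K]\times[n]^K$. Its label is $a$, and its pixel $i$ holds $(\mathbf 1[i=a],v_i)$.

A **key** is a pair $\{a,b\}$ of labels together with values of $v_i$ for all $i\notin\{a,b\}$. A candidate $(a,v)$ has $K-1$ keys, one for each $b\ne a$. Candidates with labels $a\ne b$ always differ at pixels $a$ and $b$. So they conflict exactly when they share a key. For each conflicting pair $\{z,z'\}$, fix a common patched version $H(z,z')$.

Each candidate receives a count $X_z$, and $\mu$ is proportional to the counts. A candidate is *present* if its count is positive.

- In the **null** model, the counts are independent Poisson variables of mean $\beta$.
- In the **planted** model, each key first chooses an *owner* uniformly and independently from its two labels. Set $J_z=2^{K-2}$ if the label of $z$ owns all or none of the keys of $z$, and $J_z=0$ otherwise. Given the owners, the counts are independent Poisson variables of means $\beta J_z$.

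Note that $J_z$ has mean $1$, even given the owner of any one key of $z$.

A **$j$-box** consists of the candidates with a given label and given values of all but $j$ coordinates. A **plane** is a $2$-box. Call the counts *regular* if every plane has total count at most $\ln n$, and every $j$-box with $j\ge3$ has total count at least $\lambda n^{j-2}/2$.

Both models are regular with probability $1-o(1)$. For planes, and for all boxes in the null model, this follows from Poisson tails and a union bound over polynomially many boxes.

For the planted model, fix a $j$-box with $j\ge3$. Each key belongs to at most a $1/n$ fraction of its candidates, and these fractions sum to $K-1$. By McDiarmid's inequality, the fraction of candidates owning all their keys is $2^{1-K}\pm n^{-1/4}$, except with probability $e^{-\Omega(\sqrt n)}$. The same holds for those owning none. Poisson tails now give regularity.

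These estimates also show that the candidates owning all their keys carry mass $1/2+o(1)$. No two of them conflict, so one defender makes them all unwavering. Thus $\mathrm{OPT}_c\le1/2+o(1)$ in the planted model with probability $1-o(1)$.

*Step 2: The null model has no good marking.* A **marking** assigns each key to one of its two labels or to neither. The *loss* of a candidate is

- $0$ if all its keys go to its own label;
- $1$ if one of its keys goes to another label;
- $c$ otherwise.

Fix a marking and a vector $v$. Any two of the $K$ candidates $(a,v)$ share a key. If one has loss $0$, the others have loss $1$. Otherwise all have loss at least $c$. So their average loss is at least $\kappa$.

Let $W=K\lambda n^{K-2}$ be the expected total count. In the null model, $\sum_zX_z\,\mathrm{loss}(z)$ has mean at least $\kappa W$. Since losses lie in $[0,1]$, the Chernoff bound shows that it falls below $(\kappa-\delta/2)W$ with probability at most
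$$e^{-\delta^2W/8}=e^{-K^2n^{K-2}}.$$
There are at most $3^{K^2n^{K-2}/2}$ markings, and the total count concentrates around $W$. Hence, with probability $1-o(1)$, every marking has $\mu$-average loss at least $\kappa-\delta/2-o(1)$.

*Step 3: The models are indistinguishable.* A **probe** reveals all counts in a plane. Consider an adaptive test making $Q\le n^{0.4}$ probes, and fix its coins. Put $f=Q\ln n$.

A plane is contained in the candidates of at most one key, which we call its own key. It shares at most $n$ candidates with any other key. Also, two distinct keys share at most $n$ candidates.

Reveal the new counts in each probe one at a time. Call a candidate *closing* if it shares a key, other than the plane's own key, with a present candidate found earlier. Call a transcript *good* if all probed planes have count at most $\ln n$ and no closing candidate is present.

While at most $f$ present candidates have been found, a probe meets at most $Kfn$ closing candidates. So the null transcript is good with probability at least $1-o(1)-QKfn\beta=1-o(1)$.

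Fix a good transcript. Let $Z$ be its set of revealed candidates and $Z_+$ its set of present ones. The ratio of its planted probability to its null probability is
$$\Lambda=\mathbb E\Bigl[\prod_{z\in Z_+}J_z^{X_z}\ \exp\Bigl(-\beta\sum_{z\in Z}(J_z-1)\Bigr)\Bigr],$$
with the expectation over the owners.

Let $\mathcal E$ be the event that $J_z>0$ for all $z\in Z_+$. Each member of $Z_+$ shares at most one key with the earlier members. Hence $\Pr[\mathcal E]=2^{-(K-2)|Z_+|}$, and on $\mathcal E$ the product is at least $1/\Pr[\mathcal E]$. By Jensen's inequality,
$$\Lambda\ge\exp\Bigl(-\beta\sum_{z\in Z}\bigl(\mathbb E[J_z\mid\mathcal E]-1\bigr)\Bigr).$$
A summand vanishes unless $z$ has two keys among the keys of $Z_+$. There are at most $(Kf)^2n$ such candidates, and each summand is at most $2^K$. So
$$\Lambda\ge\exp(-\lambda2^KK^2f^2/n)=1-o(1).$$
The two transcript laws therefore have total variation distance $o(1)$.

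*Step 4: Probes simulate an inpainter.* Suppose the counts are regular. A call with at most two blank pixels is answered exactly with at most two probes.

With $j\ge3$ blank pixels, the matching candidates, if any, form a union of $j$-boxes. Partition them into planes. Choose a plane uniformly, accept it with probability equal to its count divided by $\ln n$, and return a member chosen in proportion to its count. Repeat until acceptance, with independent coins for each distinct call.

This is an exact inpainter, and each trial succeeds with probability at least $1/\ln n$. Let $D$ be the defender that the algorithm computes with it.

Let $D'$ be the version in which a call gives up after $\lceil\ln^3n\rceil$ trials, or on meeting a plane of count above $\ln n$. It is defined for all counts. For regular counts, each call gives up with probability at most $e^{-\ln^2n}$.

*Step 5: A defender yields a test.* Define a marking from $D'$. Assign a key with labels $\{a,b\}$ to $a$ if it has a present candidate $z$ of label $a$ such that $D'(H(z,z'))=a$ for all its present candidates $z'$ of label $b$. Witnesses for both $a$ and $b$ would contradict each other, so this is a marking.

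The test draws $z\sim\mu$ using the truncated sampler with fresh coins, and outputs the loss of $z$ under this marking. It outputs $0$ if the draw fails or any probe returns a count above $\ln n$. It evaluates $D'$ at most $K\ln^2n$ times, so it makes $O(n^{1/3}\ln^5n)$ probes.

By Step 2, its expected output in the null model is at least $\kappa-\delta/2-o(1)$. By Step 3, the same holds in the planted model.

In the planted model, with probability $1-o(1)$, the counts are regular and $D'$ agrees with $D$ on every image consulted. The output is then at most the cost of $z$ under $D$, for two reasons.

- If $z$ is unwavering, it is itself a witness for each of its keys, so its loss is $0$.
- If a key of $z$ goes to another label, $D$ silently mislabels a patched version of $z$, so its cost is $1$.

Averaging over the planted instances that are regular and satisfy $\mathrm{OPT}_c\le1/2+\delta$ yields the required instance. ∎

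The theorem carries over to square patches in larger images. Place the $K$ pixels so that no patch covers two of them, and keep all other pixels constant.

### 4.3 Answering RQ2

We use a theorem of Behnezhad, Roghani, and Rubinstein [18, Thm. 2]. Let $\alpha\le0.01$ and $\log^4N\le d\le N^\alpha$, and consider $N$-vertex bipartite graphs of maximum degree $d$. Computing a number in $[\nu-\alpha N,\nu]$ with probability $0.51$, where $\nu$ is the maximum matching size, requires $d^{\Omega(1/\alpha)}$ adjacency-list queries.

**Theorem 4 (Growth of the Exponent).** *Let $K=2$ and $c=1/2$. For every sufficiently small fixed $\varepsilon$, any algorithm whose base model always satisfies $\mathbb E\,\widehat R_c(h)\le\mathrm{OPT}_c+\varepsilon$ needs $M^{\Omega(1/\varepsilon)}$ calls per mutant on some instances with arbitrarily large $M$.*

*Proof.* Given such a graph $G$, let $\mu$ be uniform on $2N$ samples $(x^{u,b},b)$, for vertices $u$ and $b\in\{0,1\}$. Index the pixels by $[d]^2$, adding one pixel if needed to make their number $2k+1$.

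If $v$ is the $i$-th neighbor of $u$ and $u$ is the $j$-th neighbor of $v$, both $x^{u,0}$ and $x^{v,1}$ hold the symbol $(u,v)$ at pixel $(i,j)$. Every other pixel holds a symbol private to its sample.

Let $\mathbb P$ contain all sets of $k$ pixels. A mask then leaves one pixel visible, so $M\le d^2+1$. The conflict graph is two copies of $G$. Theorem 1 and König's theorem give $\mathrm{OPT}_{1/2}=\nu/N$. An inpainting call can be simulated with $O(d^2)$ adjacency queries.

Suppose $h$ uses $q$ calls per mutant. By Markov's inequality, $\widehat R_{1/2}(h)\in[\nu/N,\nu/N+10\varepsilon]$ with probability at least $0.9$. Checking the certificates of $O(\varepsilon^{-2})$ random samples estimates this risk within $\varepsilon$ with probability $0.9$.

Subtracting $11\varepsilon$ and multiplying by $N$ solves the matching problem with $\alpha=12\varepsilon$. It uses $O((q+1)d^4/\varepsilon^2)$ queries, so the cited bound gives the claim. ∎

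### 4.4 Threats to Validity

The results are theoretical, and the exponent in Theorem 2 is too large for deployment. The accuracy guarantee assumes that the inpainter's conditionals come from one joint distribution. Theorem 3 needs large alphabets, so it is most meaningful when pixels stand for tokens. Theorem 4 uses an attacker with many patches. The optimal exponent remains open between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^2)$.

## 5 Related Work

Voting [3], masking [4, 5, 6], and their combination in CrossCert [1] certify given base models. HiCert [12] and MRCert [25] extend certification to inconsistent and to patched samples. Yatsura et al. [19] inpaint masked images before voting. None of these guarantees closeness to the best defender for the distribution. Ahmadi et al. [11] use an empirical risk minimizer to come within a factor $2$ of the best masked error in a class of bounded VC dimension. We use a different oracle and compete with all defenders.

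The link between robust prediction, vertex cover, and local algorithms is due to Feige, Mansour, and Schapire [8, 9]. Bhagoji et al. [20] express the binary optimum by optimal transport. García Trillos et al. [21] and Dai et al. [10] characterize the multiclass optimum for randomized classifiers, and [10] notes that the deterministic optimum is an NP-hard independent set problem.

At $c=1/2$, formula (1) is the fractional vertex cover relaxation, written through the double cover of Nemhauser and Trotter [13]. Dai et al. use this value as a lower bound. Theorem 1 shows that a deterministic defender with warnings attains it.

Tramèr [22] and Chen et al. [23] study adversarial robustness with rejection across different attack radii. Without an attacker, the range $c\le1/2$ appears in the convex surrogates of Ramaswamy et al. [24]. In that setting, the posterior determines the optimal rule for every $c$ [7]. Under patch attacks, Theorems 2 and 3 make $1/2$ an unconditional threshold in query complexity.

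## 6 Conclusion

We have determined the best approximation factor that a patch defender can efficiently achieve from an inpainter, for every warning cost and every number of classes. When a warning costs at most half an error, *FillCert* certifies nearly everything the distribution permits. Above that cost, with three or more classes, no efficient algorithm does so on all distributions. This gives a computational reason to pursue unwavering and detection certification together. Finding the exact exponent and a practical approximation of the inpainting tree are left for future work.
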